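\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Ai{Ai}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Complete passivity under local control\\ and the matrix EEB inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix energy-entropy balance (EEB) inequality is used in Hamiltonian learning as a relaxation of the Gibbs condition. We show that it is an exact form of the second law. Unless the state is tracial on the chosen subspace of operators, the inequality holds at some temperature if and only if no number of copies yields work to perturbations supported in that subspace. A violation of size $\mu$ can be turned into work with $O(\mu^{-3/2})$ copies. This exponent is optimal, and in the nondegenerate case we find the exact constant, which involves the first zero of the Airy function. When the controls are all unitaries on a subsystem, the asymptotic work per copy is the value of a single-copy convex program. The tracial exception cannot be removed: for a maximally mixed subsystem, complete passivity is undecidable.
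\end{abstract}

\section{Introduction}
This paper concerns the physical meaning of the matrix EEB inequality \cite{FFS}. The inequality is a semidefinite constraint on a state, a Hamiltonian and a temperature, and it depends on a subspace $\cP$ of operators. Artymowicz \cite{Art} derived it from a lower bound on entropy production and made it the basis of a Hamiltonian learning algorithm. There, and in the sequel \cite{AFFS}, it serves as a necessary condition for a state to be Gibbs. At fixed $\cP$ it is not sufficient, and \cite{Art} attributes the plateaux in the recovery error to this fact. We ask what the states that pass the test have in common. Is there a physical property for which the inequality, at fixed $\cP$, is both necessary and sufficient?

The answer is complete passivity. A state is \emph{passive} if no unitary lowers its energy, and \emph{completely passive} if the same is true of any number of copies. Pusz and Woronowicz \cite{PW} and Lenard \cite{Len} proved that only Gibbs states and ground states are completely passive. Their theorem assumes control of the whole system. Our first result (Theorem \ref{thm:main}) says that when control is restricted to $\cP$, the matrix EEB inequality takes the place of the Gibbs condition. Our second (Theorem \ref{thm:copies}) determines how many copies are needed to profit from a violation. This gives an operational meaning to the regularization parameter $\mu$ of the learning algorithm.

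The remaining results treat an experimenter who holds one part of an interacting system. Optimizing the work from a single copy is then a nonconvex problem \cite{SDG}. With many copies it becomes a convex program, provided that the part in question is not maximally mixed (Theorem \ref{thm:work}). If it is maximally mixed, no algorithm can tell whether any work is available (Theorem \ref{thm:undecidable}).

Section \ref{sec:passivity} states the characterization, Section \ref{sec:copies} counts copies, and Section \ref{sec:subsystem} specializes to subsystems. Section \ref{sec:outlook} lists open questions. Earlier work, and the ideas borrowed from it, are discussed in Appendix \ref{sec:comparison}. The proofs are in Appendix \ref{sec:proofs}.

\section{Complete passivity relative to a subspace}\label{sec:passivity}
Let $\cA$ be the algebra of operators on a finite-dimensional Hilbert space, $h\in\cA$ a Hamiltonian, and $\rho$ a state. We write $\rho(x)=\tr(\rho x)$. Fix a subspace $\cP\subset\cA$ that contains the identity and is closed under the adjoint $x\mapsto x^*$. We assume throughout that $\rho(x^*x)>0$ for all nonzero $x\in\cP$. One example is the span of the $k$-local Pauli operators, with $\rho$ faithful. Another is the algebra $\cA_X$ of a tensor factor $X$. In that case the assumption says that the marginal $\rho_X$ is invertible, and $\rho$ itself may be pure.

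Define an inner product on $\cP$, and operators $\Delta$, $H$, $K$ on $\cP$, by
\begin{align}
\langle x|y\rangle=\rho(x^*y),\quad \langle x|\Delta|y\rangle=\rho(yx^*),\quad \langle x|H|y\rangle=\rho(x^*[h,y]),\quad K=-\log\Delta .
\end{align}
The norms $\|x\|$, $\|H\|$, $\|K\|$ and the adjoint $\dagger$ refer to this inner product. The \emph{matrix EEB inequality} at temperature $T\in[0,\infty)$ is
\begin{align}
H-TK\succeq0, \label{eqn:eeb}
\end{align}
which includes the requirement $H=H^\dagger$.\footnote{The matrices in \cite{Art} are the compressions to $\cP_0=\{x\in\cP:\rho(x)=0\}$. Keeping the identity only adds the linear conditions $\rho([h,x])=0$ for $x\in\cP$.} We call $\rho$ \emph{tracial on} $\cP$ if $K=0$. For $\cP=\cA_X$ this means that $\rho_X$ is maximally mixed.

Following \cite{Art}, a Lindbladian is \emph{$\cP$-supported} if it has the form
\begin{align}
L[\sigma]=-i[m,\sigma]+\sum_j\Big(x_j\sigma x_j^*-\tfrac12\{x_j^*x_j,\sigma\}\Big), \label{eqn:lindblad}
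\end{align}
where $x_j\in\cP$ and $m$ is a selfadjoint linear combination of products of two elements of $\cP$. A general Lindbladian can lower the energy by cooling, which should not count as work. There are two natural ways to exclude cooling. The stricter one is to take the $x_j$ selfadjoint, so that $L$ describes unitary driving by random classical fields. The more generous one is to ask only that $L$ be unital, $L[1]=0$.

Now take $N$ copies, with state $\rho^{\otimes N}$, Hamiltonian $h_N$, and controls $\cP^{\otimes N}$. Here and below, $A_N$ denotes the sum over the $N$ copies of a single-copy operator $A$. We say that a $\cP^{\otimes N}$-supported Lindbladian \emph{lowers the energy} if $\tr(h_NL[\rho^{\otimes N}])<0$. Set
\begin{align*}
N_+&=\text{the least $N$ for which one with selfadjoint $x_j$ lowers the energy},\\
N_-&=\text{the least $N$ for which a unital one lowers the energy},
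\end{align*}
with the value $\infty$ if there is no such $N$. Clearly $N_-\le N_+$.

For a general $\cP$ it is essential to consider infinitesimal perturbations, since $2$-local operators already generate all of $\cA$. For a subsystem there is no such issue. If $\cP=\cA_X$, then \emph{the least $N$ for which a unitary on $X^N$ lowers the energy lies between $N_-$ and $N_+$} (Lemma \ref{lem:rate}). Theorems \ref{thm:main} and \ref{thm:copies} therefore apply to that number too.

\begin{theorem}\label{thm:main}
Suppose that $\rho$ is not tracial on $\cP$. The following are equivalent.
\begin{enumerate}[i)]
\item The matrix EEB inequality (\ref{eqn:eeb}) holds for some $T\in[0,\infty)$.
\item $N_-=\infty$.
\item $N_+=\infty$.
\end{enumerate}
\end{theorem}

When these conditions hold we say that $\rho$ is \emph{completely passive relative to} $\cP$. Conditions $ii)$ and $iii)$ mention neither entropy nor temperature, so the matrix logarithm in (\ref{eqn:eeb}) is forced by energy considerations alone.

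The temperature in Theorem \ref{thm:main} need not be unique. The values allowed by (\ref{eqn:eeb}) form a closed interval, and the zeroth law takes the following form.

\begin{corollary}\label{cor:zeroth}
Consider two systems $(\rho,h,\cP)$ and $(\rho',h',\cP')$, not both tracial. Then $\rho\otimes\rho'$, with Hamiltonian $h\otimes1+1\otimes h'$, is completely passive relative to $\cP\otimes\cP'$ if and only if the two temperature intervals intersect.
\end{corollary}

For instance, let the second system be a fully controlled qubit with distinct energy levels, in its Gibbs state at $T>0$. Its interval is $\{T\}$. So the Hamiltonians that satisfy (\ref{eqn:eeb}) at temperature $T$ are exactly those for which no engine with the given controls can run between copies of $\rho$ and a bath of such qubits.

\section{The number of copies}\label{sec:copies}
If $H\ne H^\dagger$, a single copy yields work. Assume therefore that $H=H^\dagger$, and that $K\neq0$. Both operators annihilate the identity, so both preserve its orthogonal complement $\cP_0$. We measure the violation of (\ref{eqn:eeb}) by the program of \cite{Art}, with $h$ fixed and $T$ variable:
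\begin{align}
&\underset{T\ge0,\ \mu\in\mathbb{R}}{\text{minimize}} &&\mu \label{eqn:sdp}\\
&\text{subject to} &&G:=H-TK+\mu\succeq0\ \text{ on }\cP_0. \notag
\end{align}
Let $T,\mu,G$ now refer to an optimal solution, and let $\gamma$ be the second-smallest eigenvalue of $G$, counted with multiplicity. If $\gamma>0$, then the kernel of $G$ is spanned by a unit vector $a$, and we put
\begin{align}
\chi=\langle Ka|G|Ka\rangle .
\end{align}
Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function $\Ai$.

\begin{theorem}\label{thm:copies}
Suppose that $\mu>0$.
\begin{enumerate}[i)]
\item There is an absolute constant $C$ such that
\begin{align}
N_+\le C\left(\frac{\|H\|}{\mu\,\min\{1,\|K\|\}}\right)^{3/2}.
\end{align}
\item Fix $M$, and suppose that $\|H\|,\|K\|\le M$ and $T,\gamma,\chi\ge1/M$. Then
\begin{align}
N_\pm=(1+o(1))\;T\sqrt{\chi}\,\Big(\frac{\alpha}{\mu}\Big)^{3/2}\qquad\text{as }\mu\to0, \label{eqn:airy}
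\end{align}
with an error bounded in terms of $\mu$ and $M$ only.
\end{enumerate}
\end{theorem}

Neither statement involves the dimension of $\cP$ or of the Hilbert space. The law (\ref{eqn:airy}) is specific to restricted control. If $\cP=\cA$, then $H=H^\dagger$ forces $[h,\rho]=0$, so $G$ commutes with $K$ and $\chi=0$.

The exponent can be understood heuristically. The jump operator $a^{\otimes N}$ releases energy $N\mu$, but a selfadjoint coupling also drives the reverse jump. On the eigenspace $K_N=\kappa$ the reverse jump has relative rate $e^{-\kappa}$. To suppress it we filter $a^{\otimes N}$ to a window $0<\kappa\lesssim w$. Shifting the mean of $\kappa$ costs about $Tw$. The filter also disturbs each copy, at a total cost of about $N\chi/w^2$. The best trade-off is the ground energy $\alpha(N\chi T^2)^{1/3}$ of $-N\chi\,\partial_\kappa^2+T\kappa$ on the half-line, and equating it with $N\mu$ gives (\ref{eqn:airy}). The main task in the proof is to show that no other protocol does better.

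\subsubsection*{A two-qubit example}
Let $\psi\in\C^d\otimes\C^d$ be a unit vector of full Schmidt rank, let $\rho=|\psi\rangle\langle\psi|$, and let $X$ be the first factor. The map $x\mapsto(x\otimes1)\psi$ identifies $\cA_X$ unitarily with $\C^d\otimes\C^d$. Under this identification,
\begin{align}
H=h\quad\text{whenever }h\psi=0. \label{eqn:realize}
\end{align}
Thus every Hermitian $H$ that annihilates the identity comes from a Hamiltonian.\footnote{It also arises for a faithful state. Apply a partially depolarizing channel to the second factor of $\rho$, and the inverse of its adjoint to $h$. This changes neither $H$ nor $\Delta$.}

Take $\psi=\sqrt p\,|00\rangle+\sqrt{1-p}\,|11\rangle$ with $\frac12<p<1$, and put $\kappa=\log\frac p{1-p}$. Then $K=\kappa(|10\rangle\langle10|-|01\rangle\langle01|)$. For $T>0$ and $\mu\ge0$ let
\begin{align}
h=TK+1-|\psi\rangle\langle\psi|-(1+\mu)|a\rangle\langle a|,\qquad a=\tfrac1{\sqrt2}(|01\rangle+|10\rangle).
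\end{align}
The pair $(T,\mu)$ is feasible for (\ref{eqn:sdp}), with $G=(1+\mu)(1-|a\rangle\langle a|)$. It is optimal because $\langle a|K|a\rangle=0$. Hence $\chi=(1+\mu)\kappa^2$, and the number of copies needed is asymptotic to $\alpha^{3/2}T\kappa\,\mu^{-3/2}$, where $\alpha^{3/2}\approx3.575$. In particular the exponent in part $i)$ cannot be improved.

\section{Control of a subsystem}\label{sec:subsystem}
In this section $\cP=\cA_X$. The Hamiltonian may couple $X$ arbitrarily to the rest of the system. Let $W(N)$ be the largest decrease in the energy of $\rho^{\otimes N}$ that a unitary on $X^N$ can produce. No bath or ancilla is supplied. Since $W$ is superadditive, the work per copy
\begin{align}
W_\infty=\lim_{N\to\infty}W(N)/N=\sup_NW(N)/N
\end{align}
exists. It vanishes exactly when no number of copies yields work. Define the free energy $F_T(\sigma)=\tr(\sigma h)-TS(\sigma_X)$, which counts all of the energy but only the entropy of $X$.

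\begin{theorem}\label{thm:work}
If $\rho_X$ is not maximally mixed, then
\begin{align}
W_\infty&=\max\big\{\tr\big(h(\rho-\Phi[\rho])\big):\ S(\Phi[\rho_X])\ge S(\rho_X)\big\} \label{eqn:work}\\
&=\min_{T\ge0}\ \max_\Phi\ \big(F_T(\rho)-F_T(\Phi[\rho])\big), \notag
\end{align}
where $\Phi$ ranges over the channels on one copy of $X$.
\end{theorem}

One might expect the maximally mixed case to follow by continuity, as the limit $T\to\infty$. In fact it admits no computable criterion.

\begin{theorem}\label{thm:undecidable}
There is an algorithm that takes a Turing machine and returns an integer $d$ and a Hamiltonian $h$ on $\C^d\otimes\C^d$, with entries in $\mathbb{Q}[i]$, with the following property. Let $\rho$ be the standard maximally entangled state and $X$ the first factor. Then $W_\infty\ge1/4$ if the machine halts, and $W_\infty=0$ otherwise.
\end{theorem}

The proof rests on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}. The theorem also shows that $W_\infty$ is a discontinuous function of the state. For a maximally mixed marginal, the right-hand side of (\ref{eqn:work}) is a semidefinite program over unital channels. Its value still bounds $W_\infty$ from above, and one can decide whether it vanishes. So for some $h$ a unital channel lowers the energy although $W_\infty=0$. A unital channel is feasible in (\ref{eqn:work}) for every state. Hence $W_\infty$ is bounded away from zero on all nearby states whose marginal is not maximally mixed.

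\section{Outlook}\label{sec:outlook}
Three questions remain open. First, Theorem \ref{thm:copies} locates the onset of work extraction and Theorem \ref{thm:work} gives the limiting rate, but we have not determined the correction $NW_\infty-W(N)$. The filtering argument suggests that it can be of order $N^{1/3}$. Second, our protocols couple all copies at once, and we give no bounds on their circuit complexity. Third, in a lattice state with decaying correlations, distant regions should be able to play the role of copies. A theorem of that kind would interpret the inequality in terms of a single large sample.

\appendix
\section{Comparison to other work}\label{sec:comparison}

\subsubsection*{Equilibrium criteria}
The link between equilibrium and local stability of the free energy goes back to Araki and Sewell \cite{AS}. The matrix inequality is due to Fawzi, Fawzi and Scalet \cite{FFS}. In \cite{Art} it is shown that a violation produces a $\cP$-supported Lindbladian that lowers the free energy, and that the inequality characterizes Gibbs states when $\cP$ is everything. For commuting Hamiltonians a fixed level of the hierarchy determines the Hamiltonian \cite{AFFS}. We know of no earlier operational characterization for a general $\cP$.

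\subsubsection*{Passivity}
For $\cP=\cA$, Theorem \ref{thm:main} reduces to the faithful finite-dimensional case of \cite{PW,Len}, and Theorem \ref{thm:work} reduces to the formula of Alicki and Fannes \cite{AF}. Finitely many fully controlled copies are studied in \cite{SG}.

The closest work on restricted control concerns one copy. Frey, Funo and Hotta \cite{FFH} introduced passivity under all channels on a subsystem, and Alhambra et al.\ \cite{Alh} characterized it by a semidefinite condition. In our notation their property is $H\succeq0$, the case $T=0$ of (\ref{eqn:eeb}). Allowing all channels amounts to supplying a bath at zero temperature. Salvia, De Palma and Giovannetti \cite{SDG} studied $W(1)$, and gave a formula when $X$ is a qubit and bounds in general. Theorems \ref{thm:work} and \ref{thm:undecidable} address the regularization of that quantity.

Other restrictions lead to different problems. These include symmetric unitaries \cite{MKS}, restricted Hamiltonians combined with a heat bath \cite{WGE}, and extensive work in the thermodynamic limit \cite{HU,CYHS}.

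\subsubsection*{Techniques}
Tensoring transitions until the energy change and the population imbalance have the desired signs is the idea of \cite{PW,Len}. The new difficulty is that $H$ and $K$ need not commute, which is what requires a filter and produces the exponent $3/2$. Our lower bound adapts the standard factorization of a Schr\"odinger operator. The same Airy zero appears, through a similar variational problem, in phase estimation \cite{BHZW}.

The entropy constraint in (\ref{eqn:work}) is what one expects from the asymptotic work cost of a channel, computed in \cite{FDOR} in the presence of a bath and a battery. To dispense with both we use a random measurement of the channel's environment, an idea from \cite{SVW,HOW}.

The relation between maximally mixed ancillas and the Connes embedding problem is due to Haagerup and Musat \cite{HM}. That second moments of unitaries suffice to express that problem is due to Kirchberg; see \cite{DJ}. For Theorem \ref{thm:undecidable} we need in addition an encoding in which the identity channel is exactly optimal whenever the machine does not halt.

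\section{Proofs}\label{sec:proofs}
We start with three elementary facts.
\begin{enumerate}
\item We have $\langle x|\Delta|x\rangle=\|x^*\|^2$, so $\Delta$ is positive definite. The identity of $\cA$ is annihilated by $H$ and $K$.
\item If $\Delta x=\lambda x$, then $\rho(xy)=\lambda\rho(yx)$ for all $y\in\cP$, and complex conjugation gives $\Delta x^*=\lambda^{-1}x^*$. So $\|K\|$ and $-\|K\|$ are both eigenvalues of $K$.
\item For $N$ copies, the inner product on $\cP^{\otimes N}$ is the tensor product one, and the roles of $H$, $K$, $\Delta$ are played by $H_N$, $K_N$, $e^{-K_N}$.
\end{enumerate}

\begin{lemma}\label{lem:rate}
If $H\ne H^\dagger$, then $N_+=1$. If $H=H^\dagger$, then every $\cP^{\otimes N}$-supported Lindbladian satisfies
\begin{align}
\tr(h_NL[\rho^{\otimes N}])=\sum_j\langle x_j|H_N|x_j\rangle. \label{eqn:rate}
\end{align}
If $\cP=\cA_X$, the least $N$ with $W(N)>0$ lies between $N_-$ and $N_+$.
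\end{lemma}
\begin{proof}
Expanding the commutators gives
\[
\tr(hL[\rho])=i\rho([m,h])+\sum_j\operatorname{Re}\langle x_j|H|x_j\rangle,\qquad
\langle x|H-H^\dagger|y\rangle=\rho([h,x^*y]).
\]
So the term containing $m$ vanishes for all admissible $m$ if $H=H^\dagger$, and can be made negative otherwise. The same identities hold for $N$ copies, which proves the first two claims.

Let $\cP=\cA_X$. If a unitary $u$ lowers the energy, so does the unital Lindbladian $\sigma\mapsto u\sigma u^*-\sigma$. Conversely, suppose that a Lindbladian with selfadjoint jumps lowers the energy. Then one of its terms does. Taylor expansion shows that one of the unitaries $e^{-i\epsilon m}$, $e^{\pm i\epsilon x_j}$ lowers the energy for small $\epsilon>0$.
\end{proof}

Our bounds on $N_\pm$ come from the following two tests.

\begin{lemma}\label{lem:tests}
Suppose that $H=H^\dagger$, and let $V(\kappa)=e^{-\kappa}-1+\kappa\ge0$.
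\begin{enumerate}[i)]
\item If for some $T$ we have $H_n-TK_n+TV(K_n)\succeq0$ on $\cP_0^{\otimes n}$ for all $1\le n\le N$, then $N_->N$.
\item Let $b\in\cP^{\otimes N}$ be a unit vector in the spectral subspace $K_N\ge\log N$. If $\langle b|H_N|b\rangle<-\|H\|$, then $N_+\le N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator in $i)$ equals $H_n+T(e^{-K_n}-1)$. Decompose each factor of $\cP^{\otimes N}$ as $\C1\oplus\cP_0$. This writes $H_N+T(e^{-K_N}-1)$ as a direct sum of the operators in $i)$ and zero, so it is positive semidefinite. Unitality means $\sum_jx_jx_j^*=\sum_jx_j^*x_j$, which implies $\sum_j\langle x_j|e^{-K_N}-1|x_j\rangle=0$. Hence (\ref{eqn:rate}) is nonnegative. The same argument applies to fewer copies.

For $ii)$, take the selfadjoint jumps $x_1=b+b^*$ and $x_2=i(b-b^*)$. Then (\ref{eqn:rate}) equals $2\langle b|H_N|b\rangle+2\langle b^*|H_N|b^*\rangle$. This is negative, because $\|b^*\|^2=\langle b|e^{-K_N}|b\rangle\le1/N$ and $\|H_N\|\le N\|H\|$.
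\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:copies}}
We first extract a jump operator from the program (\ref{eqn:sdp}).

\begin{lemma}\label{lem:optimizer}
The minimum in (\ref{eqn:sdp}) is attained. For every optimal solution there is a unit vector $a\in\ker G$ such that $\bar\kappa:=\langle a|K|a\rangle\ge0$ and $T\bar\kappa=0$. If $\mu>0$, then
\begin{align}
\mu\le\|H\|,\qquad T\|K\|\le2\|H\|,\qquad\|G\|\le4\|H\|. \label{eqn:apriori}
\end{align}
\end{lemma}
\begin{proof}
The program minimizes the largest eigenvalue $\lambda(T)$ of $TK-H$ on $\cP_0$. We have $\lambda(0)\le\|H\|$ and $\lambda(T)\ge T\|K\|-\|H\|$. This gives attainment and (\ref{eqn:apriori}). By first-order perturbation theory, the right and left derivatives of $\lambda$ at the optimum are the maximum and the minimum of $\langle x|K|x\rangle$ over unit vectors $x\in\ker G$. The maximum is therefore nonnegative. If $T>0$, the minimum is nonpositive, and the value $0$ is attained since the unit sphere is connected.
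\end{proof}

Let $Y_n$ be a sum of $n$ independent random variables, each distributed according to the spectral measure of $K-\bar\kappa$ in the vector $a$. The summands have mean zero and absolute value at most $2\|K\|$. Let $\sigma^2$ be their variance. If $\sigma>0$, the Berry--Esseen theorem gives
\begin{align}
\sup_y\big|\Pr(Y_n\le y)-\Pr(\sigma\sqrt n\,g\le y)\big|\le\frac{2\|K\|}{\sigma\sqrt n}, \label{eqn:be}
\end{align}
where $g$ is a standard normal variable.

For a real function $f$, consider the filtered vector $b=f(K_n-n\bar\kappa)\,a^{\otimes n}$. Then $\|b\|^2=\E f(Y_n)^2$, and
\begin{align}
\langle b|H_n|b\rangle={}&-n\mu\|b\|^2+T\,\E\big[Y_nf(Y_n)^2\big] \notag\\
&+n\,\E\big\|G^{1/2}\big(f(Y_{n-1}+K-\bar\kappa)-f(Y_{n-1})\big)a\big\|^2. \label{eqn:filter}
\end{align}
To see this, write $H_n=-n\mu+T(K_n-n\bar\kappa)+G_n$, using $T\bar\kappa=0$. The $n$ terms of $G_n$ contribute equally. Evaluate one of them by diagonalizing $K$ on the other $n-1$ copies. The scalar $f(Y_{n-1})$ may be subtracted because $Ga=0$.

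Part $i)$.

Below, $C$ denotes absolute constants. Put $w=\|K\|n^{1/3}$. Let $f$ equal $1$ on $[-w,w]$, vanish outside $[-2w,2w]$, and be linear in between. We claim that, for $n$ larger than an absolute constant,
\begin{align}
0<\Pr(|Y_n|\le3w)\le C\Pr(|Y_n|\le w)\le C\|b\|^2. \label{eqn:doubling}
\end{align}
Let $s=\sigma\sqrt n$. If $s\le w/2$, Chebyshev's inequality gives $\Pr(|Y_n|\le w)\ge3/4$. If $s>w/2$, the Gaussian probabilities of $[-w,w]$ and $[-3w,3w]$ are at least $w/(10s)$ and at most $3w/s$ respectively. By (\ref{eqn:be}), the true probabilities differ from these by at most $4n^{-1/3}w/s$. This proves the claim.

The operator $f(y+K-\bar\kappa)-f(y)$ has norm at most $2n^{-1/3}$, and it vanishes unless $|y|\le2w+2\|K\|$. For $n\ge64$, the event $|Y_{n-1}|\le2w+2\|K\|$ implies $|Y_n|\le3w$. Combining (\ref{eqn:apriori}), (\ref{eqn:filter}) and (\ref{eqn:doubling}), we find
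\[
\frac{\langle b|H_n|b\rangle}{\|b\|^2}\le-n\mu+2Tw+C\|G\|n^{1/3}\le-n\mu+C\|H\|n^{1/3}.
\]
The vector $b$ lies in the subspace $K_n\ge-2w$. Normalize it, and tensor it with
\[
n'=\Big\lceil\frac{2w+\log(2n)}{\|K\|}\Big\rceil\le\frac{Cn^{1/3}}{\min\{1,\|K\|\}}
\]
copies of a unit eigenvector of $K$ with eigenvalue $\|K\|$. The result $b'$ lies in the subspace $K_{n+n'}\ge\log(2n)$. Let $R=\|H\|/(\mu\min\{1,\|K\|\})$. Each added copy contributes at most $\|H\|$ to the energy, and $\mu\le\|H\|$, so
\[
\langle b'|H_{n+n'}|b'\rangle+\|H\|\le\mu\,(-n+CRn^{1/3}),\qquad n'\le CRn^{1/3}.
\]
Take $n$ to be a sufficiently large constant times $R^{3/2}$, rounded up. Then the first expression is negative and $n'\le n$. Lemma \ref{lem:tests} $ii)$ gives $N_+\le2n$.

Part $ii)$, upper bound.

Since $T>0$ we have $\bar\kappa=0$. Moreover $\sigma^2=\|Ka\|^2\ge\chi/\|G\|$. Together with (\ref{eqn:apriori}), this shows that $\sigma$, $T$ and $\chi$ are bounded above and below in terms of $M$. Fix a small $\eta>0$. From now on, implicit constants depend only on $M$ and $\eta$. Set
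\[
w=(n\chi/T)^{1/3},\qquad\varepsilon_n=Tw=\frac{n\chi}{w^2}=(n\chi T^2)^{1/3}.
\]
For $c>0$, the inequality $n\mu\le c\,\varepsilon_n$ is equivalent to $n\le T\sqrt\chi\,(c/\mu)^{3/2}$, and likewise with both inequalities reversed.

The lowest Dirichlet eigenvalue of $-d^2/dz^2+z$ on $(0,\infty)$ is $\alpha$, with eigenfunction $\Ai(z-\alpha)$. So there is a real $F\in C_c^\infty(0,\infty)$ with $\int F^2=1$ and $\int(F'^2+zF^2)\le\alpha+\eta$. Take $f(y)=F(y/w)$. By Taylor's theorem,
\[
\big\|G^{1/2}(f(y+K)-f(y))a\big\|^2=\frac{\chi}{w^2}F'(y/w)^2+O(w^{-3}),
\]
and the remainder vanishes when $y/w$ is outside a fixed compact interval. Since $1\ll w\ll\sqrt n$, (\ref{eqn:be}) implies
\[
\E\,\varphi(Y_n/w)=\frac{w}{\sigma\sqrt{2\pi n}}\Big(\int\varphi+o(1)\Big)
\]
for each fixed compactly supported $\varphi$ of bounded variation. The same holds with $Y_{n-1}$ in place of $Y_n$. Substituting in (\ref{eqn:filter}) gives
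\[
\frac{\langle b|H_n|b\rangle}{\|b\|^2}\le-n\mu+(\alpha+\eta+o(1))\,\varepsilon_n .
\]
For $n=\lceil T\sqrt\chi\,((\alpha+2\eta)/\mu)^{3/2}\rceil$, the right-hand side tends to $-\infty$ as $\mu\to0$. Also $b$ lies in the subspace $K_n\ge\log n$ for large $n$, because $F$ vanishes near $0$. Lemma \ref{lem:tests} $ii)$ gives $N_+\le n$.

Part $ii)$, lower bound.

Let $e_n$ be the lowest eigenvalue of $G_n+TV(K_n)$ on $\cP_0^{\otimes n}$. By Lemma \ref{lem:tests} $i)$, we have $N_->N$ as soon as $e_n\ge n\mu$ for all $n\le N$.

For fixed $n$, the number $e_n$ is bounded below by a positive constant depending only on $n$ and $M$. Indeed, $V(\kappa)\ge\frac12\kappa^2e^{-|\kappa|}$, so the expectation of $V(K_n)$ in $a^{\otimes n}$ is at least $\frac12\sigma^2e^{-nM}$. Since $\|V(K_n)\|$ is bounded in terms of $n$ and $M$, half of this bound persists for unit vectors near the line through $a^{\otimes n}$. All other unit vectors are controlled by the gap $\gamma$ of $G_n$.

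It therefore suffices to prove the next lemma. For small $\mu$, the two bounds together give $e_n\ge n\mu$ for all $n\le T\sqrt\chi\,((\alpha-3\eta)/\mu)^{3/2}$. Since $N_-\le N_+$ and $\eta$ is arbitrary, (\ref{eqn:airy}) follows.

\begin{lemma}
There is $n_0=n_0(M,\eta)$ such that $e_n\ge(\alpha-3\eta)\varepsilon_n$ for all $n\ge n_0$.
\end{lemma}
\begin{proof}
Let $x$ be a unit eigenvector for $e_n$, and write $\langle\cdot\rangle$ for expectations in $x$. We may assume that $e_n\le\alpha\varepsilon_n$. With $\Pi=1-|a\rangle\langle a|$, we then have $\langle\Pi_n\rangle\le\langle G_n\rangle/\gamma=O(n^{1/3})$.

\emph{Step 1: $G_n$ dominates a kinetic energy.} Put
\[
v=GKa,\qquad\ell=|a\rangle\langle v|,\qquad p=\frac{\ell-\ell^\dagger}{2i}.
\]
The Cauchy--Schwarz inequality for the form $G$ gives $\ell^\dagger\ell=|v\rangle\langle v|\preceq\chi G$. Hence $\ell_n^\dagger\ell_n\preceq n(\ell^\dagger\ell)_n\preceq n\chi G_n$. It follows that
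\begin{align}
p_n^2\preceq\tfrac12(\ell_n^\dagger\ell_n+\ell_n\ell_n^\dagger)=\ell_n^\dagger\ell_n+\tfrac12[\ell,\ell^\dagger]_n\preceq n\chi G_n+O(n). \label{eqn:kinetic}
\end{align}

\emph{Step 2: $p_n/(n\chi)$ is approximately conjugate to $K_n$.} Let $r=i[p,K]$. From $\ell a=0$ and $\ell^\dagger a=v$ we get $\langle a|r|a\rangle=\chi$. Therefore $r-\chi=A+B^\dagger$, where $A=(r-\chi)\Pi$ and $B=(1-\Pi)r\Pi$. Both $A$ and $B$ end in $\Pi$, so $\|A_nx\|^2$ and $\|B_nx\|^2$ are $O(n\langle\Pi_n\rangle)$. Also $\|B_n^\dagger x\|^2=\|B_nx\|^2+\langle[B,B^\dagger]_n\rangle$, and the last term is $O(n)$. Thus
\[
\|(r_n-n\chi)x\|=O(n^{2/3}).
\]
Let $Z=K_n/w$, and let $\phi$ be a fixed real function with bounded first and second derivatives. Consider one copy, and restrict to a subspace on which the values of $K$ on the other copies sum to $y$. Taylor's theorem gives, in operator norm and uniformly in $y$,
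\[
i\Big[p,\phi\Big(\frac{y+K}w\Big)\Big]=\frac1w\,\phi'\Big(\frac{y+K}w\Big)r+O(w^{-2}).
\]
Summing over the copies gives $i[p_n,\phi(Z)]=w^{-1}\phi'(Z)r_n+O(n/w^2)$. Consequently
\begin{align}
\big\langle i[p_n,\phi(Z)]\big\rangle=\frac{n\chi}w\Big(\langle\phi'(Z)\rangle+O(n^{-1/3})\Big). \label{eqn:ccr}
\end{align}

\emph{Step 3: completing the square.} For Hermitian $J$, the positivity of $(p_n+iJ)(p_n-iJ)$ reads $p_n^2\succeq i[p_n,J]-J^2$. Take $J=(n\chi/w)\phi(Z)$. By (\ref{eqn:kinetic}) and (\ref{eqn:ccr}),
\[
\langle G_n\rangle\ge\varepsilon_n\langle\phi'(Z)-\phi(Z)^2\rangle-O(1).
\]
Since $TV(K_n)=\varepsilon_nV(wZ)/w$, we obtain
\begin{align}
e_n\ge\varepsilon_n\inf_{z\in\mathbb{R}}\Big(\phi'(z)-\phi(z)^2+\frac{V(wz)}w\Big)-O(1). \label{eqn:riccati}
\end{align}
For $z\ge-\eta$ choose $\phi(z)=-(\Ai'/\Ai)(z-\alpha+2\eta)$. Extend it smoothly to $\mathbb{R}$ so that it vanishes for $z\le-2\eta$. The Hadamard product of $\Ai$ gives $-(\Ai'/\Ai)'(t)=\sum_k(t-t_k)^{-2}$, where the $t_k\le-\alpha$ are the zeros of $\Ai$. So $\phi'$ and $\phi''$ are bounded.

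For $z\ge-\eta$, the Airy equation gives $\phi'-\phi^2=\alpha-2\eta-z$. As $V(\kappa)\ge\kappa-1$, the bracket in (\ref{eqn:riccati}) is at least $\alpha-2\eta-1/w$ there. For $z<-\eta$ it is at least $V(-w\eta)/w-O(1)$, which tends to infinity with $n$. This proves the lemma.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:zeroth}}
If (\ref{eqn:eeb}) holds, then $H_n-TK_n\succeq0$ for all $n$. Since $V\ge0$, Lemma \ref{lem:tests} $i)$ gives $N_-=\infty$, and hence $N_+=\infty$. Suppose instead that (\ref{eqn:eeb}) fails for every $T\ge0$. Either $H\ne H^\dagger$, and then $N_+=1$, or $H=H^\dagger$ and $\mu>0$, and then $N_+<\infty$ by Theorem \ref{thm:copies} $i)$.

For the corollary, note that the composite system is not tracial. Its operator (\ref{eqn:eeb}) is $(H-TK)\otimes1+1\otimes(H'-TK')$. The compressions to $\cP\otimes1$ and $1\otimes\cP'$ are $H-TK$ and $H'-TK'$. So it is positive semidefinite exactly when both of these are.

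\subsubsection*{Proof of Theorem \ref{thm:work}}
\emph{Upper bound.} Let $u$ be a unitary on $X^N$. Define a channel $\Phi_c$ on the $c$-th copy of $X$ by adjoining $\rho_X$ in the other positions, applying $u$, and tracing the other positions out. Since the copies are independent, the final state of the whole $c$-th system is $\Phi_c[\rho]$. The work per copy is therefore $\tr(h(\rho-\Phi[\rho]))$, where $\Phi=\frac1N\sum_c\Phi_c$. Concavity and subadditivity of the entropy give
\[
NS(\Phi[\rho_X])\ge\sum_cS(\Phi_c[\rho_X])\ge S(u\rho_X^{\otimes N}u^*)=NS(\rho_X).
\]
This half of the proof is valid for every $\rho_X$.

\emph{Duality.} Since $\rho_X$ is not maximally mixed, the completely depolarizing channel is strictly feasible in (\ref{eqn:work}). Slater's condition gives the equality of the two expressions. By mixing in a small amount of that channel, we also see that it suffices to achieve the value of each strictly feasible $\Phi$. As $\|h_N\|_\infty\le N\|h\|_\infty$, this follows from the next lemma, by choosing the best unitary in the mixture.

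\begin{lemma}
If $S(\Phi[\rho_X])>S(\rho_X)$, there are random unitaries $u$ on $X^N$ such that $\big\|\E[u\rho^{\otimes N}u^*]-\Phi[\rho]^{\otimes N}\big\|_1\to0$ as $N\to\infty$.
\end{lemma}
\begin{proof}
Write $S(\rho_X)=s$ and $S(\Phi[\rho_X])=s+3\delta$. Let $P$ project onto the eigenvalues of $\rho_X^{\otimes N}$ that are at least $e^{-N(s+\delta)}$. Let $Q$ project onto the eigenvalues of $\Phi[\rho_X]^{\otimes N}$ that are at most $e^{-N(s+2\delta)}$. By the law of large numbers, each has probability tending to $1$ in the corresponding state.

Let $k_j$ be Kraus operators of the map $\Psi[\,\cdot\,]=Q\,\Phi^{\otimes N}[P\cdot P]\,Q$ on $X^N$. The gentle measurement lemma gives $\|\Psi[\rho^{\otimes N}]-\Phi[\rho]^{\otimes N}\|_1\to0$. In particular $t=\sum_jk_j^*k_j$ satisfies $0\preceq t\preceq1$ and $\rho^{\otimes N}(t)\to1$. Furthermore
\[
\sum_jk_jk_j^*=Q\,\Phi^{\otimes N}[P]\,Q\preceq e^{N(s+\delta)}\,Q\,\Phi[\rho_X]^{\otimes N}Q\preceq e^{-N\delta}.
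\]
Set $v=\sum_je^{i\theta_j}k_j$, with independent uniform phases. Then $\E[v\rho^{\otimes N}v^*]=\Psi[\rho^{\otimes N}]$, and
\[
\E(v^*v-1)^2=(1-t)^2+\sum_{j\ne l}k_j^*k_lk_l^*k_j\preceq1-t+e^{-N\delta}.
\]
Write $v=u|v|$ with $u$ unitary. Since $(v-u)^*(v-u)=(|v|-1)^2\preceq(v^*v-1)^2$, the number $\zeta=\E\,\rho^{\otimes N}((v-u)^*(v-u))$ tends to zero. The Cauchy--Schwarz inequality gives $\E\|v\rho^{\otimes N}v^*-u\rho^{\otimes N}u^*\|_1\le2\sqrt\zeta$, which completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:undecidable}}
In this proof $\tau$ is the normalized trace on matrices, and $\|y\|_2^2=\tau(y^*y)$. We use $\mathrm{MIP}^*=\mathrm{RE}$ in its synchronous form (\cite{MIP}; see also \cite{GH}):

\begin{quote}
\emph{From a Turing machine one can compute a finite set of questions $q$, a set of answers $s\in\{1,\dots,o\}$, and rational numbers $c_{qs,q's'}\ge0$ with the following property. Consider the supremum of $\sum c_{qs,q's'}\tau(e_{qs}e_{q's'})$ over all matrix sizes and all projections $e_{qs}$ satisfying $\sum_se_{qs}=1$ for every $q$. It equals $1$ if the machine halts, and is at most $1/2$ otherwise.}
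\end{quote}
We call such a family of projections a strategy.

\emph{The Hamiltonian.} Let $\mathcal I$ consist of a symbol $\star$, the pairs $qs$, and the triples $qss'$ with $s<s'$. Give $X$ a basis labelled by $0$ and by two labels $I,I'$ for each $I\in\mathcal I$, so that $d=1+2|\mathcal I|$. For an operator $u$ on $X\otimes\C^D$, with $D\times D$ blocks $u_{ij}$, define
\[
y_I=\frac{u_{00}-u_{II}}2,\qquad y'_I=\frac{u_{00}-u_{I'I'}}{1-i},
\]
and
\begin{align*}
E_0&=\tfrac34\|y_\star\|_2^2-\sum c_{qs,q's'}\operatorname{Re}\tau(y_{qs}^*y_{q's'}),\\
\delta^2&=\sum_I\|y_I-y_I'\|_2^2+\sum_{q,\,s<s'}\|y_{qss'}-y_{qs}-y_{qs'}\|_2^2+\sum_q\Big\|y_\star-\sum_sy_{qs}\Big\|_2^2,\\
E(u)&=E_0+C_1\delta^2+C_2\sum_{i\ne j}\|u_{ij}\|_2^2.
\end{align*}
The integers $C_1,C_2$ are chosen below. For $D=1$, $E$ is a Hermitian form $\langle u|H|u\rangle$ on $\cA_X$. It is built from linear functionals that vanish on the identity, so $H$ annihilates the identity. Let $h$ be the Hamiltonian given by (\ref{eqn:realize}). Its entries lie in $\mathbb{Q}[i]$.

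For general $D$ we have $E(u)=\langle u|H\otimes1|u\rangle$. If $u$ is unitary, this is the change in the energy of one copy when $u$ acts on $X$ and an independent maximally mixed ancilla.

\emph{The machine halts.} Take a strategy of value at least $1-\eta$, and put $e_\star=1$ and $e_{qss'}=e_{qs}+e_{qs'}$. Let $u$ be block diagonal, with
\[
u_{00}=1,\qquad u_{II}=1-2e_I,\qquad u_{I'I'}=1-(1-i)e_I.
\]
This operator is unitary, and $y_I=y_I'=e_I$. Hence $E(u)\le-\frac14+\eta$. Take a direct sum of as many copies of $u$ as fit into an ancilla of dimension $d^k$, with the identity on the remainder. For large $k$ this gives a unitary on $X\otimes X^k$ with $E\le-\frac14+2\eta$.

Reserve $k$ copies of the system as the ancilla, and apply this unitary to each of the other $N-k$ copies in turn. After each step the ancilla is still maximally mixed and independent of the unused copies. So each of the $N-k$ copies loses energy at least $\frac14-2\eta$, while the reserved copies gain at most $2k\|h\|_\infty$ in total. Thus $W_\infty\ge1/4$.

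\emph{The machine does not halt.} We choose $C_1,C_2$ so that $E(u)\ge0$ for every $D$ and every unitary $u$. This suffices, because the energy change under a unitary on $X^N$ is a sum of $N$ such terms, one for each copy.

Suppose first that $u$ is block diagonal. Multiplying all blocks on the left by $u_{00}^*$ does not change $E$, so assume $u_{00}=1$. Write $x\approx y$ if $\|x-y\|_2\le C\delta$. Here and below, $C$ denotes integers that are independent of $D$ and can be computed from the game by following the estimates.

We first round each $y_I$ to a projection. The matrix $g=1-(1-i)y_I$ has operator norm at most $\sqrt2$, and $g\approx u_{I'I'}$. Hence $g^*g\approx1$. A direct calculation gives $g^*g=1+(u_{II}-u_{II}^*)/2i$, so the imaginary part of $u_{II}$ is $\approx0$. A point $\lambda$ of the unit circle lies within $\sqrt2\,|\operatorname{Im}\lambda|$ of $\{1,-1\}$. Rounding the spectrum of $u_{II}$ therefore gives a projection $p_I\approx y_I$.

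Next we round these projections to a strategy on the range of $z=p_\star$. Fix $q$ and drop it from the notation. For $s<s'$, squaring $p_s+p_{s'}\approx p_{ss'}$ gives $p_sp_{s'}+p_{s'}p_s\approx0$. Since
\[
\|p_sp_{s'}+p_{s'}p_s\|_2^2=2\|p_sp_{s'}\|_2^2+2\|p_sp_{s'}p_s\|_2^2,
\]
we get $p_sp_{s'}\approx0$ for all $s\neq s'$. As $z\approx\sum_sp_s$, it follows that $zp_s\approx p_s$. The selfadjoint matrix $t=z(\sum_ss\,p_s)z$ thus satisfies $tp_s\approx s\,p_s$.

On the range of $z$, assign each eigenvalue of $t$ to a nearest element of $\{1,\dots,o\}$, and let $e_s\preceq z$ be the resulting spectral projections. They sum to $z$. On the range of $1-e_s$ we have $|t-s|\succeq1/2$, so $(1-e_s)p_s\approx0$. For $s'\ne s$ this gives $e_sp_{s'}=e_s(1-e_{s'})p_{s'}\approx0$. Therefore
\[
e_s=e_sz\approx\sum_{s'}e_sp_{s'}\approx e_sp_s\approx p_s\approx y_s .
\]
The projection $z$ is the same for all $q$. So either $z=0$, or the $e_{qs}$ form a strategy on its range. In both cases $\sum c_{qs,q's'}\tau(e_{qs}e_{q's'})\le\frac12\|z\|_2^2$. Since $\|e_{qs}\|_2\le\|z\|_2$, we conclude that
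\[
E_0\ge\tfrac14\|z\|_2^2-C\delta\|z\|_2-C\delta^2\ge-(C^2+C)\delta^2.
\]
The choice $C_1=C^2+C$ makes $E$ nonnegative on block diagonal unitaries.

Finally let $u$ be any unitary, and put $\omega=\sum_{i\ne j}\|u_{ij}\|_2^2$. Write $u_{ii}=v_i|u_{ii}|$ with $v_i$ unitary. Since $|u_{ii}|\preceq1$,
\[
\tau(|u_{ii}-v_i|)=\tau(1-|u_{ii}|)\le\tau(1-|u_{ii}|^2)=\sum_{j\ne i}\|u_{ji}\|_2^2\le\omega .
\]
Hence $|\tau(u_{ii}^*u_{jj})-\tau(v_i^*v_j)|\le2\omega$ for all $i,j$. Now $E_0+C_1\delta^2=\sum_{i,j}\lambda_{ij}\tau(u_{ii}^*u_{jj})$ for computable coefficients $\lambda_{ij}$. We have just shown that this sum is nonnegative when each $u_{ii}$ is replaced by $v_i$. So any integer $C_2\ge2\sum_{i,j}|\lambda_{ij}|$ gives $E(u)\ge0$. Both $C_1$ and $C_2$ were computed from the game alone, which completes the proof.

\end{document}
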